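\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Rep}{\mathcal{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\sz}{\tilde z}
\newcommand{\CMI}{\mathsf{CMI}}
\newcommand{\Hel}{\mathsf{Hel}}
\newcommand{\Sens}{\mathsf{Sens}}
\newcommand{\Cag}{\mathsf{C}_{\mathrm{ag}}}
\newcommand{\Cre}{\mathsf{C}_{\mathrm{re}}}

\title{The Conditional Mutual Information of\\ Approximate Empirical Risk Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

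\begin{document}
\maketitle

\begin{abstract}
Steinke and Zakynthinou showed that every class of VC dimension $d$ has an empirical risk minimizer whose conditional mutual information (CMI) on $n$ examples is at most $d\log n+2$. They conjectured that a proper learner can attain CMI $O(d)$ if it is allowed excess empirical error of order $\sqrt{d/n}$. We prove this conjecture.

More generally, we determine up to constant factors the optimal tradeoff between CMI and empirical error for proper learners, in both the agnostic and the realizable setting. We also give an improper learner that fits realizable data exactly and has CMI $O(d\,(\log^*(n/d))^3)$ on such data.
\end{abstract}

\tableofcontents

\section{Introduction}

How much must a learning algorithm reveal about its training data in order to fit that data? An algorithm that reveals little cannot overfit, so an answer to this question is also a generalization bound. For classes of bounded VC dimension the optimal generalization bounds have long been known. These classes therefore let us test whether an information measure explains generalization without loss.

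Conditional mutual information (CMI), introduced by Steinke and Zakynthinou \cite{SZ20}, was known to pass this test up to a logarithmic factor. In this paper we determine when a proper learner can avoid that factor, and how much empirical error it must accept to do so.

\subsection{Background: CMI \& VC Dimension}

Let $\Hc$ be a class of functions $h:\X\to\{0,1\}$ with VC dimension $d\ge1$, and let $\Z=\X\times\{0,1\}$. We write $\ell$ for the 0-1 loss, $\ell(h,z)$ for its average over a dataset $z$, and $\ell(h,\D)$ for its mean under a distribution $\D$. A collection of examples is \emph{realizable} if some $h\in\Hc$ labels all of them correctly. An algorithm is \emph{proper} if its output always lies in $\Hc$.

\begin{definition}[CMI \cite{SZ20}]
A supersample $\sz\in\Z^{n\times2}$ is a list of $n$ pairs of examples. A uniformly random $S\in\{0,1\}^n$ selects the dataset $\sz_S=(\sz_{i,S_i+1})_{i\in[n]}$. The distribution-free CMI of a randomized algorithm $A$ is
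\[\CMI(A)=\sup_{\sz}I(A(\sz_S);S).\]
Replacing the supremum by an average over $\sz\gets\D^{n\times2}$ defines $\CMI_\D(A)\le\CMI(A)$.
\end{definition}

For $Z\gets\D^n$, Steinke and Zakynthinou \cite[Thm.~1.2]{SZ20} proved that
\begin{equation}\label{eq:gen}
\big|\E[\ell(A(Z),\D)-\ell(A(Z),Z)]\big|\le\sqrt{2\,\CMI_\D(A)/n}.
\end{equation}
They also constructed an empirical risk minimizer (ERM) for $\Hc$ with $\CMI(A)\le d\log n+2$ \cite[Thms.~1.6 and 4.12]{SZ20}. Together these results miss the optimal rate $\sqrt{d/n}$ by a factor $\sqrt{\log n}$. This led them to conjecture that proper learners with CMI $O(d)$ exist, with excess empirical error $O(\sqrt{d/n})$ in general and $O(d/n)$ on realizable data \cite[Conjs.~4.18--4.20]{SZ20}, \cite{SZ20b}. The realizable conjectures were refuted by Haghifam, Dziugaite, Moran, and Roy \cite{HDMR21}. To our knowledge, the agnostic conjecture has remained open.

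\subsection{Our Contributions}

Our main result is that the agnostic conjecture holds as originally stated.

\begin{theorem}\label{thm:main}
There is an absolute constant $c$ such that, for every class $\Hc$ of VC dimension $d\ge1$ and every $n\ge1$, some randomized algorithm $A:\Z^n\to\Hc$ satisfies $\CMI(A)\le cd$ and
\[\forall z\in\Z^n\qquad \E[\ell(A(z),z)]\le\min_{h\in\Hc}\ell(h,z)+\sqrt{d/n}.\]
\end{theorem}

By \eqref{eq:gen}, this algorithm has expected population loss at most $\inf_{h\in\Hc}\ell(h,\D)+O(\sqrt{d/n})$ for every $\D$. Thus CMI, with no change to its definition, certifies the optimal agnostic rate.

\subsubsection{Optimal Tradeoffs for Proper Learners}

Theorem~\ref{thm:main} is one point on a curve that we determine completely. Call a proper algorithm $A$ an \emph{$\eps$-ERM} if $\E[\ell(A(z),z)]\le\min_{h\in\Hc}\ell(h,z)+\eps$ for all $z\in\Z^n$. Call it a \emph{realizable $\eps$-ERM} if this holds for all realizable $z$. Define
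\[\Cag(d,n,\eps)=\sup_{\Hc:\ \mathsf{VC}(\Hc)=d}\ \inf\{\CMI(A): A\text{ is an $\eps$-ERM for }\Hc\},\]
and define $\Cre(d,n,\eps)$ in the same way using realizable $\eps$-ERMs. All constants hidden by asymptotic notation in this paper are absolute, and we read $1/0$ as $\infty$.

\begin{theorem}[Agnostic tradeoff]\label{thm:ag}
For $n\ge4d$ and $0\le\eps\le1/8$,
\[\Cag(d,n,\eps)=\Theta\left(d\log\left(2+\min\left\{\frac nd,\ \frac{d}{\eps^2n}\right\}\right)\right).\]
\end{theorem}

\begin{theorem}[Realizable tradeoff]\label{thm:re}
For $n\ge4d$ and $0\le\eps\le1/8$,
\[\Cre(d,n,\eps)=\Theta\left(d+\min\left\{d\log\frac nd,\ \frac{d^2\log^2(n/d)}{\eps n}\right\}\right).\]
The lower bound holds even if the supremum defining CMI is restricted to realizable supersamples.
\end{theorem}

So the refuted conjecture becomes true when the empirical error $d/n$ is replaced by $(d/n)\log^2(n/d)$, and no smaller order suffices.

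\subsubsection{Improper Learners}

By Theorem~\ref{thm:re}, a proper learner that fits realizable data exactly may need CMI $\Omega(d\log(n/d))$. An improper learner needs much less. Let $\log^*x$ be the number of times the logarithm must be applied to $x$ to reach a value at most $1$.

\begin{theorem}\label{thm:improper}
For every class of VC dimension $d\ge1$ and every $n\ge4d$, there is a randomized algorithm $A:\Z^n\to\{0,1\}^\X$ that has zero empirical error on every realizable dataset and satisfies
\[I(A(\sz_S);S)=O\big(d\,(\log^*(n/d))^3\big)\]
for every realizable supersample $\sz$.
\end{theorem}

\subsubsection{Techniques}

The algorithm of Theorem~\ref{thm:main} uses a random subsample to arrange a finite part of $\Hc$ into a tree. It then descends the tree by making noisy choices based on the whole dataset. Given the subsample, a chaining argument shows that the descent reveals $O(d)$ nats. The difficulty is that the subsample has about $n^{3/4}d^{1/4}$ elements, so we cannot afford to reveal it. Lemma~\ref{lem:hide} resolves this: a subsample of rate $p$ that stays hidden costs only the entropy of the output \emph{divided by} $\log(1/p)$. The entropy is $O(d\log(n/d))$ and $p\approx(d/n)^{1/4}$, so the logarithms cancel.

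Our realizable algorithms sample from Gibbs distributions on the labellings of the dataset. Deleting an example merges some pairs of labellings, and the density of the one-inclusion graph bounds the total effect of these mergers by $O(d)$.

\subsection{Related Work, Limitations, \& Further Work}

\paragraph{CMI of VC Classes}
Haghifam et al.~\cite{HDMR21} obtained CMI bounds independent of $n$ for stable compression schemes and for classes of finite star number. Their negative result rests on a lower bound for proper learning \cite{BHMZ20}. That argument does not exclude CMI $O(d)$ at empirical error of order $(d/n)\log(n/d)$, whereas Theorem~\ref{thm:re} does.

Optimal rates have been obtained from other information measures, including chained CMI \cite{HGKS20} and leave-one-out evaluated CMI \cite{HMRD22}. The closest recent work is that of Hanneke and Wang \cite{HW26}. In the realizable setting, they give an improper learner with empirical error $O(d/n)$ and \emph{evaluated} CMI $O(d)$. Evaluated CMI counts only the information in the losses on the supersample, and they leave open the question for CMI itself. All our bounds concern the entire output hypothesis. Theorem~\ref{thm:improper} is incomparable to their result, since it bounds a larger quantity at the cost of a $(\log^*)^3$ factor.

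\paragraph{Sources of the Techniques}
Choosing hypotheses by a fixed well-ordering comes from \cite{SZ20}. Dagan and Feldman \cite{DF20} apply the exponential mechanism \cite{MT07} to a cover built from a random subsample, in order to obtain stable predictions. Exponential weights have been combined with chaining in online prediction \cite{CL99} and in multilevel entropic regularization \cite{AA20}. The proof of Lemma~\ref{lem:hide} follows the tensorization argument for strong data-processing inequalities \cite{AG76,AGKN13}. Blanc \cite{Bla23} proves different information bounds for subsampling in adaptive data analysis. The one-inclusion bounds are due to \cite{HLW94,Hau95}.

The Ramsey argument in Section~\ref{sec:ramsey} is modelled on \cite{ALMM19,LM20}, and singletons are a standard hard case for proper learning (see \cite{BHMZ20}). Section~\ref{sec:improper} uses the branching program of martingale boosting \cite{LS05}. Iterated logarithms arise in a similar way in Simon's majority learner \cite{Sim15}.

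\paragraph{Limitations \& Further Work}
We do not know whether the $\log^*$ factors in Theorem~\ref{thm:improper} can be removed. The conjecture of \cite{HDMR20} that improper learners attain CMI $O(d)$ with empirical error $O(d/n)$ therefore remains open. Our lower bounds concern worst-case supersamples, and we do not claim them for $\CMI_\D$. We make no attempt to optimize constants or running time.

\section{Preliminaries}\label{sec:prelim}

Logarithms are natural. Unless stated otherwise, $n\ge4d$, and we put
\[N=n/d,\qquad L=\log N,\qquad \Phi(m)=d\big(1+\log(1+m/d)\big).\]
The function $\Phi$ is increasing and concave, and $dL\le\Phi(n)\le\Phi(2n)\le3dL$. For a dataset $z=((x_i,y_i))_i$, let $z_J$ be its restriction to the positions in $J$, and let $z_{-i}$ be $z$ with position $i$ deleted. Let $M_z(h)$ be the number of mistakes of $h$ on $z$, and let $M_z^*=\min_{h\in\Hc}M_z(h)$.

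For a fixed supersample, each of our algorithms has finitely many possible outputs. Measurability assumptions are needed only for consequences that involve a distribution $\D$.

\subsection{Information \& Concentration}

The following facts are standard; see \cite{CT06,BLM13}.

\begin{lemma}\label{lem:info}
\begin{itemize}
\item[(i)] $I(W;S\mid V)\le\E[\mathrm D(P_{W|S,V}\|Q_V)]$ for any family of distributions $Q_v$.
\item[(ii)] If $S=(S_j)_j$ has independent components, then $\sum_jI(W;S_j)\le I(W;S)\le\sum_jI(W;S_j\mid S_{-j})$.
\item[(iii)] Suppose an event has probability $a$ under the joint law of $(W,S)$ and probability $b$ under the product of the marginals. Then $I(W;S)\ge2(a-b)^2$ and $I(W;S)\ge a\log(1/b)-\log2$.
\end{itemize}
\end{lemma}

\begin{lemma}[Gibbs distributions]\label{lem:gibbs}
Let $W$ take each value $w$ in a finite set $V$ with probability proportional to $e^{-F(w)}$. Then
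\[\E F(W)=H(W)-\log\sum_we^{-F(w)}\le\min F+\log|V|,\]
and $\Pr[F(W)\ge\min F+\log|V|+t]\le e^{-t}$ for all $t\ge0$.
\end{lemma}

\begin{lemma}[Maximal inequality]\label{lem:max}
Let $V\subset\mathbb R^n$ be finite, with $\|v\|_2^2\le\Delta$ for all $v\in V$. If $\sigma$ is uniform on $\{\pm1\}^n$, then $\E\max_{v\in V}\langle\sigma,v\rangle\le\sqrt{2\Delta\log|V|}$.
\end{lemma}

\subsection{Representatives}

Fix a well-ordering of $\Hc$. Let $\Rep(z)$ be the set of hypotheses that are least among those with the same values on the features of $z$. It contains one \emph{representative} of each labelling that $\Hc$ induces on $z$. An \emph{$i$-edge} is a pair of members of $\Rep(z)$ that disagree at position $i$ and at no other position.

\begin{lemma}\label{lem:rep}
\begin{itemize}
\item[(i)] $\log|\Rep(z)|\le\Phi(|z|)$.
\item[(ii)] If every example of $z'$ occurs in $z$, then $\Rep(z')\subseteq\Rep(z)$.
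\item[(iii)] $\Rep(z)\setminus\Rep(z_{-i})$ consists of the later endpoints of the $i$-edges.
\item[(iv)] For every $a:\Rep(z)\to[0,\infty)$,
\[\sum_{\text{edges }\{h,h'\}}\min\{a(h),a(h')\}\le d\sum_ha(h).\]
\end{itemize}
\end{lemma}
\begin{proof}
Part (i) is the Sauer--Shelah lemma. Part (ii) holds because the least element of a set is least in every subset that contains it. For (iii), deleting position $i$ merges exactly the pairs of labellings that differ only at $i$, and the earlier representative survives. For (iv), we use the theorem that a subset $V$ of the Boolean cube with VC dimension at most $d$ spans at most $d|V|$ edges \cite{HLW94}. Apply it to $\{h:a(h)>t\}$ and integrate over $t\ge0$.
\end{proof}

By (i) and (ii), any algorithm with $A(z)\in\Rep(z)$ for all $z$ satisfies
\begin{equation}\label{eq:entropy}
I(A(\sz_S);S)\le H(A(\sz_S))\le\Phi(2n)\le3dL.
\end{equation}
This applies to the \emph{least ERM}, which outputs the least minimizer of $M_z$. It is the counting argument of \cite{SZ20}.

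\section{Methods for Bounding CMI}

\subsection{Hiding a Subsample}

The following lemma allows us to analyze an algorithm as though a sparse random subsample of its input were public.

\begin{lemma}\label{lem:hide}
Let $S$ be uniform on $\{0,1\}^n$. Let $U_1,\dots,U_n$ be i.i.d., finitely valued, and independent of $S$, with $\Pr[U_i\ne\bot]=p\in(0,1)$. Put $J=\{i:U_i\ne\bot\}$ and $T=(U,S_J)$. Then every finitely valued random variable $W$ on the same probability space satisfies
\[I(W;S)\le4\,I(W;S\mid T)+\frac{8\,H(W)}{\log(1/p)}.\]
\end{lemma}

Put $\lambda=\log(1/p)$. If $\lambda<4$, the lemma follows from $I(W;S)\le H(W)$. So assume $\lambda\ge4$. We first treat a single coordinate.

\begin{claim}\label{cl:one}
Let $\sigma$ be a uniform sign and let $B$ be an independent Bernoulli$(p)$ variable. For every finitely valued $V$,
\[I(V;\sigma)\le4(1-p)\,I(V;\sigma\mid B=0)+\frac8\lambda I(V;\sigma,B).\]
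\end{claim}
\begin{proof}
Let $\psi(\mu)$ be the KL divergence of a sign with mean $\mu$ from a uniform sign. Then $\mu^2/2\le\psi(\mu)\le\mu^2$. Condition on a value of $V$. Let $r$ be the conditional probability that $B=1$, and let $\mu_b$ be the conditional mean of $\sigma$ given also $B=b$. The divergence of the conditional law of $(\sigma,B)$ from its unconditional law is
\[K=\mathrm{kl}(r\|p)+r\psi(\mu_1)+(1-r)\psi(\mu_0),\]
where $\mathrm{kl}$ is the divergence between Bernoulli laws.

We show that $r^2\mu_1^2\le4K/\lambda$. If $r\le\sqrt p$, then $r^2\mu_1^2\le2e^{-\lambda/2}r\psi(\mu_1)\le4K/\lambda$. If $r>\sqrt p$, then
\[K\ge\mathrm{kl}(r\|p)\ge r\log(r/p)-r\ge r(\lambda/2-1)\ge r\lambda/4,\]
which also suffices. Hence
\[\psi\big((1-r)\mu_0+r\mu_1\big)\le2(1-r)^2\mu_0^2+2r^2\mu_1^2\le4(1-r)\psi(\mu_0)+8K/\lambda.\]
Now average over $V$. The left side averages to $I(V;\sigma)$, the term $(1-r)\psi(\mu_0)$ to $(1-p)I(V;\sigma\mid B=0)$, and $K$ to $I(V;\sigma,B)$.
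\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hide}]
Let $B_i=\ind[i\in J]$ and $V_i=(W,S_{<i},U_{<i})$. By the chain rule and the independence of the coordinates,
\[I(W;S)\le\sum_iI(V_i;S_i),\qquad \sum_iI(V_i;S_i,B_i)\le\sum_iI(V_i;S_i,U_i)=I(W;S,U)\le H(W).\]
Given $B_i=0$, the bit $S_i$ is independent of $(T,S_{<i})$. Given $B_i=1$, it is determined by $T$. Also, $B_i$ is a function of $T$, and $V_i$ is a function of $(W,T,S_{<i})$. Therefore
\[(1-p)I(V_i;S_i\mid B_i=0)\le(1-p)I(W;S_i\mid T,S_{<i},B_i=0)=I(W;S_i\mid T,S_{<i}).\]
The right side sums over $i$ to $I(W;S\mid T)$. Applying Claim~\ref{cl:one} to each $(V_i,S_i,B_i)$ and summing proves the lemma.
\end{proof}

\subsection{Leave-One-Out Sensitivity}

Our second method is a Hellinger version of the stability arguments in \cite[Sec.~4.2]{SZ20}. Write $\Hel^2(P,Q)=\sum_w(\sqrt{P(w)}-\sqrt{Q(w)})^2$. For an algorithm that accepts datasets of any size, define
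\[\Sens(A,z)=\sum_i\Hel^2\big(A(z),A(z_{-i})\big).\]
The numerical parameters of $A$ are held fixed when an example is deleted.

\begin{lemma}\label{lem:sens}
For every supersample $\sz$, we have $I(A(\sz_S);S)\le4\,\E[\Sens(A,\sz_S)]$.
\end{lemma}
\begin{proof}
Fix $i$ and $S_{-i}$. Let $P_0,P_1$ be the output laws for the two values of $S_i$, and let $Q$ be the output law when position $i$ is deleted. Bounding KL divergence by $\chi^2$ divergence, the information about $S_i$ is at most
\[\frac12\sum_w\frac{(P_0(w)-P_1(w))^2}{P_0(w)+P_1(w)}\le\Hel^2(P_0,P_1)\le2\Hel^2(P_0,Q)+2\Hel^2(P_1,Q).\]
Average over $S_{-i}$, sum over $i$, and use Lemma~\ref{lem:info}(ii).
\end{proof}

\begin{lemma}\label{lem:weights}
If $P$ and $Q$ are proportional to nonnegative weights $a$ and $b$, then
\[\Hel^2(P,Q)\le2\sum_w\big(\sqrt{a(w)}-\sqrt{b(w)}\big)^2\Big/\sum_wa(w).\]
\end{lemma}
\begin{proof}
Let $t=\langle\sqrt P,\sqrt Q\rangle\in[0,1]$. Then $\Hel^2(P,Q)=2(1-t)\le2(1-t^2)$. Here $1-t^2$ is the squared distance from $\sqrt P$ to the line spanned by $\sqrt Q$, and that line contains $\sqrt{b/\sum_wa(w)}$.
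\end{proof}

\section{Proper Learners with Low CMI}

\subsection{The Agnostic Setting}

Let $\kappa=\lfloor3L/4\rfloor$.

\begin{theorem}\label{thm:tree}
For every integer $0\le r\le\kappa$, there is a proper algorithm $A_r$ with $\CMI(A_r)=O(d(r+1))$ and
\[\forall z\in\Z^n\qquad\E[M_z(A_r(z))]\le M_z^*+O\big(e^{-r/7}\sqrt{nd}\big).\]
\end{theorem}

For $0\le k\le\kappa$, put $p_k=e^k/N$ and $\beta_k=e^{k/6}/\sqrt N$. Note that $N^{-1/4}/e\le p_\kappa\le N^{-1/4}$. On input $z$, the algorithm $A_r$ does the following.
\begin{enumerate}
\item Draw independent uniform $\xi_1,\dots,\xi_n\in[0,1]$, and let $J_k=\{i:\xi_i\le p_k\}$.
\item For each $k$, partition $\Rep(z_{J_\kappa})$ into \emph{level-$k$ cells} according to the values of the hypotheses at the positions in $J_k$. These partitions are nested, and the level-$\kappa$ cells are singletons. The score of a cell $c$ is $M_z(c)=\min_{h\in c}M_z(h)$.
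\item Let $c_r$ be a level-$r$ cell of least score, with ties broken by the well-ordering. For $k=r+1,\dots,\kappa$, choose a level-$k$ cell $c_k\subseteq c_{k-1}$ with probability proportional to $\exp(-\beta_kM_z(c_k))$.
\item Output the element of $c_\kappa$.
\end{enumerate}
There are at most $e^{\Phi(|J_k|)}$ cells at level $k$. By concavity,
\begin{equation}\label{eq:cells}
\E\Phi(|J_k|)\le\Phi(de^k)\le d(k+2).
\end{equation}
Theorem~\ref{thm:tree} is the combination of the next two lemmas.

\begin{lemma}\label{lem:acc}
For all $z\in\Z^n$, we have $\E[M_z(A_r(z))]\le M_z^*+O(e^{-r/7}\sqrt{nd})$.
\end{lemma}

\begin{lemma}\label{lem:treeinfo}
$\CMI(A_r)=O(d(r+1))$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:acc}]
Let $h^*$ minimize $M_z$, and let $g\in\Rep(z_{J_\kappa})$ agree with $h^*$ on $J_\kappa$. A fixed labelling of $z$ that differs from $h^*$ in at least $t$ positions agrees with it on $J_\kappa$ with probability at most $e^{-p_\kappa t}$. By a union bound, $g$ differs from $h^*$ in at least $t$ positions with probability at most $e^{\Phi(n)-p_\kappa t}$. Since $M_z(c_r)\le M_z(g)$, integrating gives
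\[\E M_z(c_r)-M_z^*\le\frac{\Phi(n)+1}{p_\kappa}=O\big(LN^{-1/4}\sqrt{nd}\big)=O\big(e^{-r/7}\sqrt{nd}\big).\]
The last step uses $e^{-r/7}\ge N^{-3/28}$.

The score of a cell is the least score of its children. So Lemma~\ref{lem:gibbs} and \eqref{eq:cells} give
\[\E[M_z(c_\kappa)-M_z(c_r)]\le\sum_{k>r}\frac{d(k+2)}{\beta_k}=\sqrt{nd}\sum_{k>r}(k+2)e^{-k/6}=O\big(e^{-r/7}\sqrt{nd}\big).\qedhere\]
\end{proof}

To prove Lemma~\ref{lem:treeinfo}, fix a supersample $\sz$, and let $z=\sz_S$ and $W=A_r(z)$. Let $U_i$ be the least $k$ with $i\in J_k$, or $\bot$ if there is none. Let $T=(U,S_{J_\kappa})$, which determines all the cells. Decompose
\[M_z(h)=\bar M(h)+X(h),\qquad\text{where }\bar M(h)=\E[M_z(h)\mid T].\]
Explicitly,
\[X(h)=\frac12\sum_{i\notin J_\kappa}(2S_i-1)\big(\ell(h,\sz_{i,2})-\ell(h,\sz_{i,1})\big).\]
Given $T$, the signs in this sum are independent and uniform. Let $\omega_k$ be the maximum of $X(h)-X(h')$ over all pairs $h,h'$ that share a level-$k$ cell.

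\begin{claim}\label{cl:osc}
$\E\omega_k=O(e^{-k/5}\sqrt{nd})$.
\end{claim}
\begin{proof}
Consider pairs of hypotheses that agree on $z_{J_j}$. Let $\Delta_j$ be the largest number of the $2n$ entries of $\sz$ on which such a pair disagrees. This is a function of $T$, and we first bound its mean.

For $h,h'\in\Hc$, let $Y_i(h,h')=\ind[i\in J_j,\ h(x_i)\ne h'(x_i)]$, where $x_i$ is the feature of $z_i$. These processes are independent across $i$. If $h$ and $h'$ disagree on $t$ entries of $\sz$, then $\sum_i\E Y_i=p_jt/2$. If they agree on $z_{J_j}$, then $\sum_iY_i=0$. Symmetrizing with independent uniform signs $\sigma_i$, we obtain
\[\frac{p_j}2\E\Delta_j\le\E\max_{h,h'}\sum_i(\E Y_i-Y_i)\le2\,\E\max_{h,h'}\sum_i\sigma_iY_i\le4\,\E\sqrt{|J_j|\,\Phi(|J_j|)}.\]
The last step is Lemma~\ref{lem:max}, applied to at most $e^{2\Phi(|J_j|)}$ vectors of squared norm at most $|J_j|$. Cauchy--Schwarz and \eqref{eq:cells} now give $\E\Delta_j\le8n\sqrt{(j+2)e^{-j}}$.

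Next, let $\pi_j(h)$ be the least member of the level-$j$ cell of $h$. Since $\pi_\kappa(h)=h$,
\[X(h)-X(\pi_k(h))=\sum_{j=k}^{\kappa-1}\big(X(\pi_{j+1}(h))-X(\pi_j(h))\big).\]
Condition on $T$. As $h$ varies, the $j$-th summand ranges over at most $e^{\Phi(|J_{j+1}|)}$ linear forms in the signs. Each has squared coefficient norm at most $\Delta_j$, because $\pi_{j+1}(h)$ and $\pi_j(h)$ agree on $z_{J_j}$. Hypotheses in the same level-$k$ cell have the same $\pi_k$. Applying Lemma~\ref{lem:max} to these forms and to their negatives therefore yields
\[\E[\omega_k\mid T]\le2\sum_{j=k}^{\kappa-1}\sqrt{2\Delta_j\Phi(|J_{j+1}|)}.\]
By Cauchy--Schwarz and \eqref{eq:cells},
\[\E\omega_k\le8\sqrt{nd}\sum_{j\ge k}(j+3)^{3/4}e^{-j/4}=O\big(e^{-k/5}\sqrt{nd}\big).\qedhere\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:treeinfo}]
Given $T$, each cell determines its ancestors. So the chain rule gives
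\[I(W;S\mid T)\le H(c_r\mid T)+\sum_{k=r+1}^\kappa I(c_k;S\mid T,c_{k-1}).\]
The first term is at most $d(r+2)$ by \eqref{eq:cells}.

For the $k$-th term, let $Q$ be the law on the children $c$ of $c_{k-1}$ that is proportional to $\exp(-\beta_k\bar M(c))$, where $\bar M(c)=\min_{h\in c}\bar M(h)$. It depends only on $(T,c_{k-1})$. Every child $c$ satisfies
\[\min_{h\in c_{k-1}}X(h)\le M_z(c)-\bar M(c)\le\max_{h\in c_{k-1}}X(h).\]
Hence the law used by the algorithm is pointwise at most $e^{\beta_k\omega_{k-1}}Q$. By Lemma~\ref{lem:info}(i) and Claim~\ref{cl:osc},
\[I(c_k;S\mid T,c_{k-1})\le\beta_k\E\omega_{k-1}=O(de^{-k/30}).\]
Summing over $k$ gives $I(W;S\mid T)=O(d(r+1))$.

Finally, $W\in\Rep(z_{J_\kappa})\subseteq\Rep(z)$, so $H(W)\le3dL$ by \eqref{eq:entropy}. Since $\log(1/p_\kappa)\ge L/4$, Lemma~\ref{lem:hide} gives
\[I(W;S)\le4\,I(W;S\mid T)+96d=O(d(r+1)).\qedhere\]
\end{proof}

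\begin{proof}[Proof of Theorem~\ref{thm:main} and of the upper bound in Theorem~\ref{thm:ag}]
For $\eps=0$, use the least ERM and \eqref{eq:entropy}. Now let $\eps>0$ be arbitrary. Let $C$ be the constant in Lemma~\ref{lem:acc}, and let $r\ge0$ be the least integer with $Ce^{-r/7}/\sqrt N\le\eps$. Then $r+1=O(\log(2+1/(\eps^2N)))$. Use $A_r$ if $r\le\kappa$, and the least ERM otherwise. In both cases we have an $\eps$-ERM with CMI $O(d\min\{r+1,L\})$, which is the claimed upper bound.

Taking $\eps=1/\sqrt N$ proves Theorem~\ref{thm:main} for $n\ge4d$. If $n<4d$, then any ERM has CMI at most $n\log2<4d$.
\end{proof}

\subsection{The Realizable Setting}

Here we use a single Gibbs distribution whose energy grows like the square root of the number of mistakes. The square root keeps the CMI small on all supersamples, including those that are far from realizable.

\begin{theorem}\label{thm:sqrt}
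Let $B\ge1$ and $f(t)=\sqrt{B(t+B)}$. Let $A(z)$ output $h\in\Rep(z)$ with probability proportional to $\exp(-f(M_z(h)))$. Then $\CMI(A)\le14d+2B$, and for all $z\in\Z^n$,
\[\E[M_z(A(z))]\le M_z^*+4\Phi(n)\sqrt{M_z^*/B}+4\Phi(n)+5\Phi(n)^2/B.\]
\end{theorem}
\begin{proof}
Fix $z$, write $M=M_z$, and let $P$ be the law of $W=A(z)$. Put
\[\delta_i(h)=f(M(h))-f\big(M(h)-\ell(h,z_i)\big).\]
Since $0\le f'\le1/2$, we have $0\le\delta_i\le1/2$, and so $e^{\delta_i/2}-1\le\delta_i$. Deleting position $i$ multiplies the weight of $h$ by $\ind[h\in\Rep(z_{-i})]\,e^{\delta_i(h)}$. Lemma~\ref{lem:weights} gives
\[\Sens(A,z)\le2\sum_i\Pr[W\notin\Rep(z_{-i})]+2\,\E\sum_i\delta_i(W)^2.\]
The probabilities of the two endpoints of an edge are within a factor $\sqrt e$ of each other. By Lemma~\ref{lem:rep}(iii) and (iv),
\[\sum_i\Pr[W\notin\Rep(z_{-i})]\le\sqrt e\sum_{\text{edges }\{h,h'\}}\min\{P(h),P(h')\}\le\sqrt e\,d.\]
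If $M(h)=0$, then every $\delta_i(h)$ vanishes. If $M(h)=t\ge1$, then
\[\sum_i\delta_i(h)^2\le t\,f'(t-1)^2=\frac{tB}{4(t-1+B)}\le\frac B4.\]
So Lemma~\ref{lem:sens} yields $\CMI(A)\le8\sqrt e\,d+2B\le14d+2B$.

For the accuracy, let $Y=f(M(W))-f(M_z^*)\ge0$. The tail bound in Lemma~\ref{lem:gibbs} and the inequality $\Phi(n)\ge1$ give $\E Y\le2\Phi(n)$ and $\E Y^2\le5\Phi(n)^2$. Substitute these into the identity
\[M(W)-M_z^*=\big(2Yf(M_z^*)+Y^2\big)/B\]
and use $f(M_z^*)\le\sqrt{BM_z^*}+B$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:re}]
If $\eps n\ge9\Phi(n)$, apply Theorem~\ref{thm:sqrt} with $B=\max\{1,9\Phi(n)^2/(\eps n)\}$. On realizable data the expected number of mistakes is at most $4\eps n/9+5\eps n/9=\eps n$. The CMI is $O(d+d^2L^2/(\eps n))$, and it is at most $3dL$ by \eqref{eq:entropy}.

If $\eps n<9\Phi(n)$, the claimed bound is of order $dL$, and the least ERM attains it.
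\end{proof}

\section{Lower Bounds for Proper Learners}\label{sec:lower}

Throughout this section, $m=2\lfloor N/2\rfloor$. Thus $m\ge4$ is even and $N/2\le m\le N$. Each hard class is a product of $d$ classes of VC dimension one on disjoint domains, with one extra point $\star$ at which every hypothesis is $0$. Such a class has VC dimension $d$.

Each supersample has $d$ \emph{blocks} of $m$ pairs, one for each factor. The remaining pairs consist of two copies of $(\star,0)$. Let $S^j$ be the part of $S$ belonging to block $j$, and let $W=A(\sz_S)$. By Lemma~\ref{lem:info}(ii),
\begin{equation}\label{eq:sum}
I(W;S)\ge\sum_{j=1}^dI(W;S^j).
\end{equation}

\subsection{Thresholds}\label{sec:ramsey}

Let $\mathcal T_d$ consist of the functions $h_\theta(j,u)=\ind[u\ge\theta_j]$ on $[d]\times\mathbb N$, for $\theta\in\mathbb N^d$.

\begin{lemma}\label{lem:ramsey}
If $\eps\le1/8$ and $A$ is a realizable $\eps$-ERM for $\mathcal T_d$, then the supremum of $I(W;S)$ over realizable supersamples is at least $d/32$.
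\end{lemma}
\begin{proof}
An increasing tuple $u$ of $2md$ natural numbers defines a realizable supersample as follows. Cut $u$ into $d$ consecutive runs $u^j_1<\dots<u^j_{2m}$. Block $j$ consists of the examples $((j,u^j_t),\ind[t>m])$. Within each of the two labels, pair index $t$ with index $t+m/2$. Consecutive indices are never paired, and every selected dataset has $m/2$ examples of each label in each block. For $1\le t<2m$, say that $h_\theta$ \emph{switches at $(j,t)$} if $u^j_t<\theta_j\le u^j_{t+1}$.

Fix a positive integer $r$. Colour $u$ by the set of triples $(s,j,t)$ for which $A(\sz_s)$ switches at $(j,t)$ with probability greater than $1/r$. By Ramsey's theorem, there is an infinite set of natural numbers all of whose increasing $2md$-tuples have the same colour.

Suppose $s$ selects neither $u^j_t$ nor $u^j_{t+1}$. From the infinite set, choose $r$ tuples that differ only in these two coordinates and whose intervals $(u^j_t,u^j_{t+1}]$ are disjoint. They all give $A$ the same input, so one of them has switching probability at most $1/r$. Hence $(s,j,t)$ does not belong to the common colour.

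Now fix any tuple from the infinite set. Let $q_j$ be the probability that $W$ switches somewhere in block $j$. If it does not, it makes $m/2$ mistakes in that block. Thus $\sum_j(1-q_j)m/2\le\eps n\le dm/4$, which gives $\sum_jq_j\ge d/2$.

Consider the event that $W$ switches between two unselected examples of block $j$. Its probability is at most $2m/r$ under the joint law of $(W,S^j)$, and exactly $q_j/4$ under the product of the marginals. By \eqref{eq:sum}, Lemma~\ref{lem:info}(iii), and convexity,
\[I(W;S)\ge2\sum_j(q_j/4-2m/r)_+^2\ge2d\,(1/8-2m/r)_+^2.\]
Let $r\to\infty$.
\end{proof}

\begin{lemma}\label{lem:walk}
Every $\eps$-ERM $A$ for $\mathcal T_d$ satisfies $\CMI(A)\ge\frac d4\log\min\{N,1/(\eps^2N)\}-2d$.
\end{lemma}
\begin{proof}
Let the $i$-th pair of block $j$ consist of the point $(j,i)$ with its two possible labels. As a function of $\theta_j\in[m+1]$, the number of mistakes in block $j$ has independent uniform $\pm1$ increments. Larger thresholds behave like $m+1$.

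Let $G_j$ be the number of mistakes of $W$ in block $j$ minus the least possible number. Then $\sum_j\E G_j\le\eps n$. With $a=\lfloor2\eps N\rfloor$, Markov's inequality gives $\sum_j\Pr[G_j\le a]\ge d/2$.

For a threshold fixed in advance, one side of the walk has $s\ge m/2$ steps. The event $G_j\le a$ requires the simple random walk on that side, started at $0$, to stay at or above $-a$. By reflection, this has the same probability as the walk ending in $[-a,a+1]$. That interval has $a+1$ points of the correct parity, each of probability at most $1/\sqrt s$. So under the product of the marginals, the event $G_j\le a$ has probability at most $\eta=(a+1)\sqrt{2/m}$. Moreover,
\[\eta^{-2}\ge\frac N{8+32\eps^2N^2}\ge\frac1{40}\min\Big\{N,\frac1{\eps^2N}\Big\}.\]
If $\eta\ge1$, the claimed bound is negative. Otherwise, \eqref{eq:sum} and Lemma~\ref{lem:info}(iii) give $I(W;S)\ge\frac d2\log(1/\eta)-d\log2$, which implies the claim.
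\end{proof}

An $\eps$-ERM is also a realizable $\eps$-ERM, so both lemmas apply to it. The larger of the two bounds gives the lower bound in Theorem~\ref{thm:ag}.

\subsection{Singletons}

The next lemma, together with Lemma~\ref{lem:ramsey}, gives the lower bound in Theorem~\ref{thm:re}.

\begin{lemma}\label{lem:single}
Let $\eps\le1/8$. There is a class of VC dimension $d$ for which every realizable $\eps$-ERM has
\[I(W;S)=\Omega\big(d\min\{L,\ L^2/(\eps N)\}\big)\]
on some realizable supersample.
\end{lemma}

In the construction, the number of hypotheses with $k$ mistakes on the supersample grows rapidly with $k$. As a result, a hypothesis with few mistakes on the selected data is likely to owe this to an unusual selection, and outputting it reveals that fact.

\begin{proof}
Put
\[\Lambda=\log m,\qquad K=\lceil\max\{\Lambda,16\eps N\}\rceil,\qquad\gamma=\frac{\Lambda}{4\sqrt K}.\]
It suffices to prove a bound of $\Omega(d\gamma^2)$. By Lemma~\ref{lem:ramsey}, we may assume that $\gamma$ exceeds a large absolute constant. Then $16\gamma^2\le\Lambda\le K\le\Lambda^2$, and in particular $m$ is large.

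Let $D=\lfloor m/K\rfloor$. The class consists of the functions on $[d]\times[D]$ that equal $1$ at exactly one point of each set $\{j\}\times[D]$. Let $W_j\in[D]$ be the point that $W$ chooses in factor $j$.

Let $\nu$ be the law on $\{0,\dots,K\}$ with $\nu(k)\propto\prod_{i=1}^k(1+\gamma/\sqrt i)$. Each product is at most $e^{2\gamma\sqrt K}=\sqrt m$. Hence $D\nu(0)\ge D/((K+1)\sqrt m)\ge4$.

Generate the blocks independently as follows. For block $j$, draw $k_1,\dots,k_D$ i.i.d.\ from $\nu$, conditioned on some $k_a$ being zero. The conditioning event has probability at least $1-e^{-4}$. The first entries of the $m$ pairs are a uniformly random arrangement of $k_a$ copies of $(j,a)$ for each $a$, padded with copies of $\star$. All second entries are $\star$, and all labels are $0$. The conditioning makes the supersample realizable.

Within block $j$, let $X_a$ be the number of selected copies of $(j,a)$. Let $u_a=(k_a-2X_a)/\sqrt{k_a}$, with $u_a=0$ if $k_a=0$. Define the events
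\[E_j=\{X_{W_j}\le K/8\},\qquad F_j=\{|u_{W_j}|>\gamma/3\}.\]
The output makes $X_{W_j}$ mistakes in block $j$. By Markov's inequality, $\sum_j\Pr[E_j]\ge d-8\eps n/K\ge d/2$.

\begin{claim}\label{cl:post}
Without the conditioning, $\Pr[|u_a|>\gamma/3\mid X_a=x]\ge1/3$ for every integer $0\le x\le K/8$.
\end{claim}
\begin{proof}[Proof of Claim~\ref{cl:post}]
Given $X_a=x$, the probability of $k_a=k$ is proportional to $\nu(k)\binom kx2^{-k}$. Write $u=(k-2x)/\sqrt k$. For $x<k\le K$, the ratio of the probabilities of $k$ and $k-1$ is
\[\Big(1+\frac\gamma{\sqrt k}\Big)\frac k{2(k-x)}=\frac{1+\gamma/\sqrt k}{1+u/\sqrt k}.\]
We can recover $k$ as $k=\phi(u)$, where $\phi(u)=\frac14(u+\sqrt{u^2+8x})^2$ is convex and nondecreasing. So the probabilities are nondecreasing in $k$ up to $\phi(\gamma)$. Also, $\phi(\gamma)\le2\gamma^2+4x\le K$.

Let $t=\phi(\gamma)-\phi(\gamma/3)\ge\gamma^2/3\ge1$. The interval $(\phi(\gamma/3),\phi(\gamma)]$ contains at least $\lfloor t\rfloor$ integers, all of which have $u>\gamma/3$. The integers with $|u|\le\gamma/3$ lie in $[\phi(-\gamma/3),\phi(\gamma/3)]$, which has length at most $t$ by convexity. So there are at most $\lfloor t\rfloor+1\le2\lfloor t\rfloor$ of them, and none is more probable than any integer of the first interval. The claim follows.
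\end{proof}

Suppose for the moment that block $j$ is generated without the conditioning. Given $(k_a)_a$ and $(X_a)_a$, its selected examples are a uniformly random arrangement of a multiset determined by $(X_a)_a$. So $W$ is conditionally independent of $(k_a)_a$ given $(X_a)_a$. The pairs $(k_a,X_a)$ are independent across $a$, and Claim~\ref{cl:post} therefore gives $\Pr[F_j]\ge\Pr[E_j]/3$.

Restoring the conditioning changes each probability by at most $e^{-4}$. Thus, in the actual experiment,
\[\sum_j\Pr[F_j]\ge\frac d6-\frac43e^{-4}d\ge\frac d8.\]
For a fixed supersample and a fixed $a$, Hoeffding's inequality gives $\Pr[|u_a|>\gamma/3]\le2e^{-\gamma^2/18}$. By \eqref{eq:sum} and Lemma~\ref{lem:info}(iii), each supersample $\sz$ satisfies
\[I(W;S)\ge\frac{\gamma^2}{18}\sum_j\Pr[F_j\mid\sz]-2d\log2.\]
Averaging over $\sz$ shows that some supersample has $I(W;S)\ge d\gamma^2/144-2d=\Omega(d\gamma^2)$.
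\end{proof}

\section{Extension: Improper Learners}\label{sec:improper}

In this section we prove Theorem~\ref{thm:improper}. We first build a proper learner of sensitivity $O(d)$ whose number of mistakes on each label is controlled by the number of examples with \emph{that} label. We then boost it.

\subsection{A Two-Level Gibbs Learner}

Fix a designated label and parameters $v,w,\alpha\in(0,1]$. Given a dataset $z$, let $E$ be the set of positions with the designated label. Let $M'(h)$ and $M''(h)$ count the mistakes of $h$ inside and outside $E$, respectively. Partition $\Rep(z)$ into cells according to the values on $z_E$, and let $c(h)$ be the cell of $h$. Define
\[\Gamma(c)=\sum_{h\in c}e^{-wM''(h)},\qquad a(h)=e^{-vM'(h)}\,\Gamma(c(h))^{\alpha-1}\,e^{-wM''(h)}.\]
The learner $G$ outputs $h$ with probability proportional to $a(h)$. A cell $c$ has total weight $a(c)=e^{-vM'(c)}\Gamma(c)^\alpha$.

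\begin{lemma}\label{lem:two}
For realizable $z$, with expectations taken over the output of $G(z)$,
\[v\,\E M'+\alpha w\,\E M''\le\Phi(|E|)+\alpha\Phi(|z|)\]
and
\[\Sens(G,z)\le12ed+4v^2\,\E M'+8w^2\,\E M''.\]
\end{lemma}
\begin{proof}
The cell of the correct labelling has $M'=0$ and $\Gamma\ge1$. So Lemma~\ref{lem:gibbs} gives
\[\E[vM'-\alpha\log\Gamma(c)]\le\Phi(|E|)\qquad\text{and}\qquad\E[wM''\mid c]\le\Phi(|z|)-\log\Gamma(c).\]
Together these prove the first inequality. For the second, let $b$ denote the weights after position $i$ is deleted, extended by zero to $\Rep(z)$.

\emph{Positions $i\notin E$.} Let $g_i(h)=\ind[h\in\Rep(z_{-i})]\,e^{w\ell(h,z_i)/2}$. No cells merge or disappear, and $\Gamma(c)$ is multiplied by $\rho=\E[g_i^2\mid c]>0$. Thus $b=a\,g_i^2\rho^{\alpha-1}$, and
\[\E\big(1-g_i\rho^{(\alpha-1)/2}\big)^2\le2\,\E(1-g_i)^2+2\,\E\big(\sqrt\rho-\rho^{\alpha/2}\big)^2\le4\,\E(1-g_i)^2.\]
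The last step holds because $\rho^{\alpha/2}$ lies between $1$ and $\sqrt\rho$, and $(\sqrt\rho-1)^2\le\E[(1-g_i)^2\mid c]$ by the triangle inequality.

The endpoints of an $i$-edge share a cell, so their weights are within a factor $e$. By Lemma~\ref{lem:rep}(iii) and (iv), we get $\sum_{i\notin E}\E(1-g_i)^2\le ed+w^2\E M''$. By Lemma~\ref{lem:weights}, these positions contribute at most $8ed+8w^2\E M''$ to the sensitivity.

\emph{Positions $i\in E$.} Let $\tilde a(h)=a(h)e^{v\ell(h,z_i)}$, so that $(\sqrt a-\sqrt{\tilde a})^2\le v^2\ell(h,z_i)\,a$. Deleting $i$ merges the pairs of cells whose labellings of $z_E$ differ only at $i$. On all other cells, $b=\tilde a$.

Suppose $c$ and $c'$ merge. Each of them injects into the new cell by forgetting position $i$, and this preserves $M''$. So the new value of $\Gamma$ is at least $\max\{\Gamma(c),\Gamma(c')\}$. Since $\alpha\le1$, it follows that $b\le\tilde a$ on $c\cup c'$. It also follows that the new cell has weight at least $\max\{\tilde a(c),\tilde a(c')\}$. Therefore
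\[\sum_{c\cup c'}\big(\sqrt{\tilde a}-\sqrt b\big)^2\le\sum_{c\cup c'}(\tilde a-b)\le\min\{\tilde a(c),\tilde a(c')\}\le e\min\{a(c),a(c')\}.\]
By Lemma~\ref{lem:rep}(iv) applied to $z_E$, the sum of these terms over all $i\in E$ and all merging pairs is at most $ed\sum_ha(h)$. Finally, $(\sqrt a-\sqrt b)^2\le2(\sqrt a-\sqrt{\tilde a})^2+2(\sqrt{\tilde a}-\sqrt b)^2$. By Lemma~\ref{lem:weights}, these positions contribute at most $4v^2\E M'+4ed$.
\end{proof}

\subsection{Boosting}

\begin{proof}[Proof of Theorem~\ref{thm:improper}]
Let $k=2\log^*N$, and define
\[N_0=N,\qquad\lambda_j=\Phi(2dN_j)/d=1+\log(1+2N_j),\qquad N_{j+1}=2k\lambda_j^2.\]
We first check that $N_k=O(k^2)$. Put $t_j=N_j/k$ and $k_0=\max\{k,C\}$, where $C$ is a large absolute constant. Then $t_{j+1}\le\log^3\max\{t_j,k_0\}$, and hence $t_{j+2}\le\max\{k_0,\log t_j\}$. After $\log^*N$ such double steps, we have $t_k\le k_0$.

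\paragraph{The algorithm}
We place a hypothesis $h_{s,t}$ at each node $(s,t)\in\{0,\dots,k-1\}^2$. A point $x$ starts at $(0,0)$. From $(s,t)$ it moves to $(s+1,t)$ if $h_{s,t}(x)=0$, and to $(s,t+1)$ otherwise. It is classified as $0$ if its first coordinate reaches $k$ first, and as $1$ otherwise.

The hypotheses are chosen in $2k-1$ rounds, in order of $s+t$. At $(s,t)$ we run $G$, with fresh randomness, on the examples that reach this node. The designated label is $1$ if $\lambda_s\le\lambda_t$, and $0$ otherwise. With $\lambda'=\min\{\lambda_s,\lambda_t\}$ and $\lambda=\max\{\lambda_s,\lambda_t\}$, the parameters are
\[v=1/\lambda',\qquad w=1/\lambda,\qquad\alpha=\lambda'/\lambda.\]
One last round records the set of training examples that the resulting classifier gets wrong. The output is the classifier with its value flipped at those points. It has zero empirical error on realizable data.

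\paragraph{Mistakes}
Fix a realizable $z\in\Z^n$. We prove by induction on $s+t$ that, in expectation, node $(s,t)$ misclassifies at most $2d\lambda_s^2$ positive examples and at most $2d\lambda_t^2$ negative examples.

If $s\ge1$, a positive example that reaches $(s,t)$ was misclassified at one of at most $k$ earlier nodes $(s-1,t')$. So the expected number of positive examples at $(s,t)$ is at most $2kd\lambda_{s-1}^2=dN_s$. This bound is trivial for $s=0$. Likewise, the expected number of negative examples is at most $dN_t$.

By concavity of $\Phi$, the right side of the first inequality in Lemma~\ref{lem:two} has mean at most $d\lambda'+\alpha d\lambda=2d\lambda'$. Hence $\E M'\le2d\lambda'^2$ and $\E M''\le2d\lambda^2$, which completes the induction.

The second inequality in Lemma~\ref{lem:two} now shows that each node has expected sensitivity $O(d)$. The same counting shows that the expected number of training examples misclassified before the last round is at most $2dN_k=O(dk^2)$.

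\paragraph{Information}
Let $\hat A$ output the transcript of all $2k$ rounds. To compare $\hat A(z)$ with $\hat A(z_{-i})$, consider the hybrids that run the first $j$ rounds on $z$ and the remaining rounds on $z_{-i}$. The triangle inequality and Cauchy--Schwarz give
\[\Hel^2\big(\hat A(z),\hat A(z_{-i})\big)\le2k\sum_{j=1}^{2k}\E\,\Hel^2(P_j,P_j^{-i}).\]
Here $P_j$ and $P_j^{-i}$ are the laws of round $j$ on $z$ and on $z_{-i}$, given the same earlier transcript, and that transcript is generated from $z$.

In each of the first $2k-1$ rounds, deleting $z_i$ changes the input of at most one node, namely the node that $z_i$ currently occupies. Summed over $i$, these rounds contribute the total expected sensitivity of the $k^2$ nodes, which is $O(dk^2)$. The last round changes only if $z_i$ is misclassified, so it also contributes $O(dk^2)$. Hence $\Sens(\hat A,z)=O(dk^3)$ for every realizable $z$. Lemma~\ref{lem:sens} and the data-processing inequality complete the proof.
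\end{proof}

\end{document}
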